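\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\VCG}{\mathrm{VCG}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks
\begin{document}

\title{Bidder-Optimal Core Payments in Thick Electricity Markets:\\ Sharp Incentive Bounds for Nonconvex Bids on a Convex Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Core-selecting mechanisms provide coalition-proof payments when bids are nonconvex, but they are not truthful and their prices are nonlinear and bidder-dependent. We show that both defects vanish in thick markets, for every bidder and under every bidder-optimal core-selecting mechanism. The operator's cost is a finite convex function of the total supply of $t$ goods. Bids have size at most $\Delta$ and need not be convex. If the operator's marginal cost is $\kappa$-Lipschitz, no bidder can gain more than $(\sqrt t+1)\kappa\Delta^2$ by misreporting or shill bidding, whatever the others bid. As $t$ grows, no core-selecting mechanism has a smaller leading constant. The same guarantee is attained by marginal pricing with an explicit fee and make-whole payments, which we prove to be core-selecting. If instead demand is inelastic with capped prices, and each good has a fringe of $m$ random block bids spread over the price range, the gain is $O(\log^2m/m)$ with high probability. A one-good example shows that no core-selecting mechanism improves this rate. In both settings, payments are within the same order of a single linear price. We also bound the efficiency loss of all Bayes--Nash equilibria, assuming a truthful fringe in the second setting.
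\end{abstract}

\section{Introduction}\label{sec:intro}

Start-up costs, minimum output levels and block orders make the bids in electricity markets nonconvex. A linear price that supports the efficient dispatch may then fail to exist, and the usual justification of locational marginal pricing (LMP) is lost. Operators respond by adding side payments to marginal prices~\cite{oneill} or to convex hull prices~\cite{gribik}. The Vickrey--Clarke--Groves (VCG) mechanism is truthful without convexity, but it invites collusion and shill bidding~\cite{lovely}, and it can run a deficit.

Karaca and Kamgarpour~\cite{kk}, building on~\cite{daymilgrom,dayraghavan,kswk}, propose core-selecting mechanisms for these markets. They prove that these are exactly the mechanisms supported by a competitive equilibrium in possibly nonlinear prices. They recommend the maximum payment core-selecting (MPCS) mechanism because it minimizes the sum of the bidders' gains from misreporting. Their argument leaves two questions open. It does not show that the minimized gains are small. It also does not say how far the payments are from a common linear price, although they identify nonlinearity and bidder-dependence as obstacles to adoption.

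Earlier results do not settle these questions. Exact truthfulness is incompatible with the core unless the VCG outcome lies in it~\cite{goeree}, which requires special structure~\cite{kswk,rostek}. The general bounds in~\cite{weak,abhishek} become worse as the number of bidders grows. Classical core convergence~\cite{debreu,anderson} does not apply, because the operator has a veto: the core contains the pay-as-bid outcome however large the market is. Convergence rates for assignment markets~\cite{hassidim,kanoria} concern a setting in which clearing prices always exist. Large-market incentive results cover Walrasian mechanisms~\cite{roberts,coletao}, envy-free mechanisms~\cite{azevedo} and assignment without money~\cite{nguyen}. For nonconvex markets, the closest positive result we know is the markup mechanism of Milgrom and Watt~\cite{milgromwatt}. It is asymptotically incentive-compatible and has no deficit. Its allocation is only approximately efficient for the submitted bids, so it is not core-selecting.

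We answer both questions for markets in which the operator's cost is convex. The dispatch remains exactly optimal for the bids, and the payments remain exactly in the core. Our bounds apply to each bidder separately and to the whole bidder-optimal frontier of the core. Thus this frontier collapses to a point even though the core does not.

We make four contributions. First, when the operator's marginal cost is $\kappa$-Lipschitz, we bound every gain by $(\sqrt t+1)\kappa\Delta^2$, where $t$ is the number of goods and $\Delta$ bounds the size of a bidder. The leading constant is optimal as $t\to\infty$. Second, in the same setting, we give a closed-form core-selecting rule with this guarantee that needs only one dispatch. Third, for inelastic demand with capped prices and a random fringe of $m$ bids, we prove that the optimal rate is $\log^2m/m$ and that the payments converge to convex hull pricing. Fourth, we bound the efficiency loss at equilibrium without a price-taking assumption. In the inelastic case this last result needs the fringe to be truthful.

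The main idea is to split a binding core constraint. At a bidder-optimal point, every bidder belongs to a coalition whose constraint binds. We divide this coalition into two parts with nearly equal supplies. The constraints of the two parts then show that no member can be paid much less than the market price.

The tools for the division are known. We use vector balancing~\cite{barany} and the Shapley--Folkman lemma~\cite{starr}. The quantity $\log^2m/m$ is the integrality gap of random knapsack problems and related integer programs~\cite{lueker82,goldberg,dyer,borst}, and we borrow the rounding and counting methods of that literature. Duality gaps of random electricity auctions are studied in~\cite{huebner}. Those works concern the gap of a single program. Here the binding coalition is one of exponentially many and may contain the entire fringe. Moreover, a large gap does not by itself force a gain from misreporting.

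Section~\ref{sec:frame} describes the market. Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} illustrates them and the role of their assumptions. The proofs are in the appendix.

\section{Mechanism Framework}\label{sec:frame}

We use the model of~\cite{kk}, which covers reverse auctions and exchanges. There is an operator, a finite set $L$ of bidders, and $t$ types of supply, distinguished for instance by node and period. Norms are Euclidean and logarithms are natural.

Bidder $l$ has a known capacity set in $\R^t$ that contains $0$ and has diameter at most $\Delta$. A bid is a lower semicontinuous function $b_l:\X_l\to\R$, where $\X_l$ is a compact subset of the capacity set, $0\in\X_l$ and $b_l(0)=0$. The true cost $c_l$ is a function of the same kind, taken to be $+\infty$ outside its domain. Neither the functions nor their domains need to be convex. We write $\BB=\{b_l\}$ and $\CC=\{c_l\}$.

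Supplies of one type are fungible, so the operator's problem depends on the total supply $z=\sum_lx_l$. Let $D(z)$ be its cost after optimizing over flows and second stage variables. \emph{We assume that $D:\R^t\to\R$ is finite and convex}, except in Section~\ref{sec:needed}. For $S\subseteq L$, let
\begin{equation}\label{eq:J}
J(S)=\min\Big\{\sum_{l\in S}b_l(x_l)+D\Big(\sum_{l\in S}x_l\Big)\ \Big|\ x_l\in\X_l,\ \forall l\in S\Big\}.
\end{equation}
The dispatch $x^*$ is a minimizer for $S=L$, and $z^*=\sum_lx_l^*$. A bidder that is paid $p_l$ has utility $u_l=p_l-c_l(x_l^*)$ and revealed utility $\bar u_l=p_l-b_l(x_l^*)$. For any family indexed by bidders we abbreviate sums as in $\bar u(K)=\sum_{l\in K}\bar u_l$.

\subsection{Core-selecting mechanisms}

After eliminating the operator's utility, the \emph{core} consists of the vectors $\bar u\in\R_+^L$ such that
\begin{equation}\label{eq:core}
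\bar u(K)\le F(K):=J(L\setminus K)-J(L),\qquad\forall K\subseteq L.
\end{equation}
The VCG revealed utility is $\bar u_l^{\VCG}=F(\{l\})$, and $p_l^{\VCG}=b_l(x_l^*)+\bar u_l^{\VCG}$.

A core point is \emph{bidder-optimal} if no coordinate can be increased without leaving the core. Equivalently, every bidder belongs to a set $K$ that is \emph{binding}, meaning $\bar u(K)=F(K)$. A mechanism is core-selecting if it dispatches $x^*$ and selects a core point. It is bidder-optimal if it always selects a bidder-optimal one. The MPCS mechanism maximizes $\bar u(L)$, so it is bidder-optimal under any tie-breaking rule, including the quadratic rule of~\cite{daycramton}.

We call $\gamma_l=\bar u_l^{\VCG}-\bar u_l\ge0$ the \emph{gain} of bidder $l$. The following known fact~\cite{daymilgrom,kswk,kk} explains the name. Appendix~\ref{app:gain} recalls its proof.

\begin{lemma}\label{lem:gain}
Suppose that $b_l=c_l$, and fix the other bids. Under any core-selecting mechanism, $\gamma_l$ is the supremum of the extra utility that bidder $l$ can obtain by submitting another bid, or several bids under different identities.
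\end{lemma}

\subsection{Linear prices}

At a price $\lambda\in\R^t$, the largest profits available to bidder $l$ and to the operator are
\[
\pi_l(\lambda)=\max_{x\in\X_l}\{\lambda^\top x-b_l(x)\},\qquad \pi_0(\lambda)=\sup_z\{-\lambda^\top z-D(z)\}.
\]
A maximizer is a \emph{best response}. The \emph{lost profit} of any other choice is the amount by which it falls short of this value. Define
\begin{equation}\label{eq:gap}
\Gamma(S,\lambda)=J(S)+\pi_0(\lambda)+\sum_{l\in S}\pi_l(\lambda).
\end{equation}
Payments at a linear price cancel in the sum of all profits. Hence $\Gamma(S,\lambda)$ is the least total lost profit of the operator and the bidders in $S$, taken over all dispatches of $S$. In particular, $\Gamma\ge0$. A \emph{convex hull price} $\lambda^*$ minimizes $\Gamma(L,\cdot)$~\cite{gribik}, and the minimum is the duality gap.

\section{Incentives in Thick Markets}\label{sec:main}

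We consider two sources of thickness: demand that responds to prices, and a fringe of small bids. We then turn to equilibrium behavior.

\subsection{Markets with elastic demand}

\begin{assumption}\label{as:smooth}
The function $D$ is differentiable and $\nabla D$ is $\kappa$-Lipschitz, where $\kappa>0$.
\end{assumption}

The constant $\kappa$ bounds the price impact of a unit of supply. Hard line limits are allowed. For example, let $\mathcal N$ be the polyhedron of feasible net injections of a DC network, and let $W$ be the concave utility of nodal loads with linear inverse demands of slope at most $\kappa$ in absolute value. Then the infimal convolution $D(z)=\min_{y\in\mathcal N}\{-W(z-y)\}$ satisfies the assumption. Scaling the loads and line limits by $n$ replaces $D(z)$ by $nD(z/n)$, and $\kappa$ by $\kappa/n$.

The marginal price of a dispatch with total supply $z$ is $-\nabla D(z)$. We write $\lambda=-\nabla D(z^*)$. The next lemma says that removing a binding coalition barely moves this price, however large the coalition is.

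\begin{lemma}\label{lem:stable}
Let Assumption~\ref{as:smooth} hold. Let $\lambda'$ be the marginal price of an optimal dispatch after either (i) removing a set $K$ that is binding at some core point, or (ii) changing the bid of one bidder. Then $\norm{\lambda'-\lambda}\le\kappa\Delta\sqrt t$.
\end{lemma}

The proof is in Appendix~\ref{app:stable}. To state the first main result, define the fee
\[
\varphi(x)=\kappa\norm{x}\big(\Delta\sqrt t+\tfrac12\norm{x}\big).
\]

\begin{theorem}\label{thm:smooth}
Let Assumption~\ref{as:smooth} hold. For every bid profile, every bidder-optimal core point and every $l\in L$,
\begin{equation}\label{eq:sandwich}
\lambda^\top x_l^*-\varphi(x_l^*)\ \le\ p_l\ \le\ p_l^{\VCG}\ \le\ \lambda^\top x_l^*+\tfrac\kappa2\norm{x_l^*}^2 .
\end{equation}
In particular, $\gamma_l\le(\sqrt t+1)\kappa\Delta\norm{x_l^*}\le(\sqrt t+1)\kappa\Delta^2$.
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. By Lemma~\ref{lem:gain}, truthful bidding is a dominant strategy up to this error. The error does not depend on the number of bidders, on their bids, or on the size of their fixed costs. Computing the MPCS payments generally requires solving~\eqref{eq:J} for many coalitions. The same guarantee is available from the dispatch alone.

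\begin{corollary}\label{cor:fee}
Under Assumption~\ref{as:smooth}, the rule
\[
p_l=\max\big\{b_l(x_l^*),\ \lambda^\top x_l^*-\varphi(x_l^*)\big\}
\]
is core-selecting and satisfies $\gamma_l\le(\sqrt t+1)\kappa\Delta^2$ for all $l$.
\end{corollary}

This rule is marginal pricing with a common fee schedule and make-whole payments. The next theorem, proved in Appendix~\ref{app:lower1}, shows that it and all bidder-optimal mechanisms are worst-case optimal up to a factor $1+O(t^{-1/4})$ for large $t$.

\begin{theorem}\label{thm:lower1}
For all $t$, $\kappa$ and $\Delta$, there is a reverse auction satisfying Assumption~\ref{as:smooth} in which every core point has
$\max_l\gamma_l\ge\big(\sqrt t-(4t)^{1/4}\big)\kappa\Delta^2$.
\end{theorem}

\subsection{Markets with inelastic demand}

Now allow $D$ to have kinks, as it does when demand is fixed and violations of the balance and line constraints are charged at penalty prices. Thickness must then come from the bidders, and the core constraints allow these bidders to be removed.

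A bid is of \emph{block type} $(q,\beta)$ if its domain lies in $\{\theta q\mid0\le\theta\le1\}$ and contains $q$, and if $b(\theta q)\ge\theta\beta$ with equality at $\theta=1$. All-or-nothing blocks are of this type. So are divisible step bids, and units with a start-up cost, a minimum output and a constant marginal cost.

\begin{assumption}\label{as:fringe}
There is a compact convex set $P$ of prices with $-\partial D(z)\subseteq P$ for all $z$. The types of supply are partitioned into groups, for example by node. Each group has a \emph{fringe} of $m$ block type bids that supply only the types in that group. The pairs $(q_k,\beta_k)$ of the fringe are independent. There are $\alpha,\eta>0$, and for each group a full-dimensional axis-parallel cube $Q$ in its coordinates, such that the law of each pair of that group is at least $\alpha$ times Lebesgue measure on
\[
\{(q,\beta)\mid q\in Q,\ |\beta-\lambda^\top q|\le\eta\text{ for some }\lambda\in P\}.
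\]
\end{assumption}

Thus a fringe bid has some chance of being marginal at any possible price. The set $L$ consists of the fringe and any number of further bidders, whose bids may be chosen after the fringe is seen.

\begin{theorem}\label{thm:fringe}
Let Assumption~\ref{as:fringe} hold. There are constants $C$ and $m_0$, depending only on $t,\Delta,P,\alpha,\eta$ and the cubes, with the following property. Let $m\ge m_0$ and $\epsilon=C\log^2m/m$. There is an event $\EE$, determined by the fringe and of probability at least $1-1/m$, on which $\Gamma(L,\lambda^*)\le\epsilon$ and
\begin{equation}\label{eq:chp}
\pi_l(\lambda^*)-3\epsilon\le\bar u_l\le\bar u_l^{\VCG}\le\pi_l(\lambda^*)+\epsilon,\qquad -3\epsilon\le p_l-\lambda^{*\top}x_l^*\le2\epsilon .
\end{equation}
These bounds hold simultaneously for all $D$ with $-\partial D\subseteq P$, all further bids, all convex hull prices $\lambda^*$, all bidder-optimal core points and all $l\in L$. In particular, $\gamma_l\le4\epsilon$.
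\end{theorem}

The proof is in Appendix~\ref{app:fringe}. The bound includes the fringe bidders, and it holds even for a bidder that knows all other bids. Its two logarithms cannot be removed by any choice of core payments, even on average over the bidders.

\begin{theorem}\label{thm:lower2}
Let $t=1$, $D(z)=\max\{z_0-z,\,2(z_0-z)\}$ and $z_0=(0.7+H/2)m$. Consider $2m$ independent all-or-nothing blocks. For $m$ of them, $(q,\beta)$ is uniform on $[1,2]\times[0,5]$. The other $m$ have zero cost and sizes uniform on $[0,H]$. There is an absolute constant $H$ such that, for all large $m$, every core-selecting mechanism satisfies
\[
\E\sum_{l\in L}\gamma_l\ \ge\ \frac{\log^2m}{100}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower2}. This market satisfies Assumption~\ref{as:fringe} with $P=Q=[1,2]$, $\alpha=1/5$ and $\eta=1$, and its gains never exceed $2H$. By the two theorems, the expected average gain under any bidder-optimal mechanism in this market is $\Theta(\log^2m/m)$.

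\subsection{Efficiency at equilibrium}

A nearly truthful mechanism can still have bad equilibria, as the VCG mechanism itself can. The proximity of payments to a linear price lets us bound their cost.

Let $(\CC,\BB)$ be a random pair of cost and bid profiles with integrable utilities. We say that bidder $l$ \emph{does not regret its bid} if $\E\,u_l(\BB)\ge\E\,u_l(c_l,\BB_{-l})$. This holds in every Bayes--Nash equilibrium, for arbitrarily correlated private costs, and in every coarse correlated equilibrium. The \emph{efficiency loss} is the true cost $\sum_lc_l(x_l^*)+D(z^*)$ of the dispatch under $\BB$, minus the least possible true cost.

\begin{theorem}\label{thm:eq}
Consider any bidder-optimal core-selecting mechanism.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:smooth}, if there are $n$ bidders and none regrets its bid, the expected efficiency loss is at most $(2\sqrt t+1)\,n\kappa\Delta^2$.
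\item[(ii)] Under Assumption~\ref{as:fringe}, fix a fringe in the event $\EE$ and suppose that it bids truthfully. If there are $n$ further bidders and none regrets its bid, the expected efficiency loss is at most $(7n+1)\epsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:eq}. For fixed $t$ and $\Delta$, the total loss over the whole market is $O(1)$ in case (i) when $\kappa=O(1/n)$. It is $O(\log^2n)$ in case (ii) when $m$ is proportional to $n$.

\section{Examples}\label{sec:ex}

\subsection{Marginal pricing without the fee}

Take the market of Appendix~\ref{app:lower1} with $t=100$ and $\kappa=\Delta=1$. Five zero-cost blocks win, and removing $j\ge1$ of them raises the cost by $10+j^2/2$. The core therefore allows them a total of at most $22.5$. Table~\ref{tab} lists the payments, which follow directly from this formula. Marginal pricing with make-whole payments is outside the core. The rule of Corollary~\ref{cor:fee} and the MPCS mechanism both respect the bound of $11$ on the gain.

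\begin{table}[h]
\caption{Payment to each of the five winners}\label{tab}
\begin{center}
\begin{tabular}{|l||c|c|c|c|}
\hline
 & Corollary~\ref{cor:fee} & MPCS & Marginal pricing & VCG\\\hline
Payment & $0$ & $4.5$ & $10$ & $10.5$\\\hline
In the core & yes & yes & no & no\\\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Large markets with persistent gains}\label{sec:needed}

A large number of bidders is not sufficient. Let $D(z)=\max\{n-z,0\}$. Take $n$ unit blocks of zero cost and one block of size two and cost one. Each unit block has VCG utility $1$, but each pair of them has $F=1$. At any core point, all but at most one of them have gain at least $1/2$.

Small price impact without convexity is not sufficient either. Let $D(z)=-z^2/(2n)$, whose derivative is $1/n$-Lipschitz, and take $n$ unit blocks of zero cost. Then $\bar u_l^{\VCG}=1-1/(2n)$ and $F(L)=n/2$. The average gain at any core point is at least $1/2-1/(2n)$.

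\section{Conclusion}

On a convex grid with elastic demand, or with capped prices and a sufficiently diverse fringe, all bidder-optimal core payments are close to the VCG payments and to a common linear price. We identified the optimal worst-case gain in the first setting as the number of goods grows, and the optimal rate in the size of the fringe in the second. These results give a quantitative basis to the proposal of~\cite{kk} for markets with nonconvex bids.

They do not cover nonconvex network constraints, such as AC power flow with a duality gap. We have not optimized the dependence of Theorem~\ref{thm:fringe} on $t$, and equilibrium efficiency with inelastic demand and a strategic fringe remains open.

\appendix

\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}

Let bidder $l$ use a set $S$ of identities, and let $x$ be the resulting dispatch, with total supply $z$. The core constraint for $S$ gives
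\[
p(S)\le J(L\setminus\{l\})-\sum_{k\in L\setminus\{l\}}b_k(x_k)-D(z).
\]
Subtracting $c_l(x(S))$ and using the definition of $J(L)$ under the truthful bid, we see that its utility is at most $\bar u_l^{\VCG}$.

If $\bar u_l^{\VCG}=0$, we are done. Otherwise let the bidder add a constant $a\in(0,\bar u_l^{\VCG})$ to the cost of every nonzero quantity. The original dispatch now costs $J(L)+a<J(L\setminus\{l\})$, so the bidder still receives a nonzero quantity. Its revealed utility is nonnegative, so its true utility is at least $a$. Let $a$ tend to $\bar u_l^{\VCG}$. \QEDA

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

We need a classical balancing fact, proved by the method of~\cite{barany}.

\begin{lemma}\label{lem:signs}
For finitely many $v_k\in\R^t$ with $\norm{v_k}\le r$, there are signs $\sigma_k\in\{\pm1\}$ with $\norm{\sum_k\sigma_kv_k}\le r\sqrt t$.
\end{lemma}

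\noindent\emph{Proof.} Take a vertex $s$ of the nonempty polytope $\{s\mid\sum_ks_kv_k=0,\ |s_k|\le1\}$. At most $t$ of its coordinates lie in $(-1,1)$. For independent signs with means $s_k$, we have $\E\norm{\sum_k\sigma_kv_k}^2=\sum_k(1-s_k^2)\norm{v_k}^2\le tr^2$. \QEDA

\medskip
Let $x'$ be the new dispatch and $z'$ its total, with $x_k'=0$ for $k\in K$ in case (i). For $T\subseteq L$, let $y^T$ agree with $x^*$ on $T$ and with $x'$ elsewhere, and let $z^T$ be its total. We claim that
\begin{equation}\label{eq:swap}
D(z^*)+D(z')\le D(z^T)+D(z^{L\setminus T}),\qquad\forall T\subseteq L.
\end{equation}

In case (i), $F(K)=\bar u(K\setminus T)+\bar u(K\cap T)\le F(K\setminus T)+F(K\cap T)$. That is,
\[
J(L)+J(L\setminus K)\le J\big(L\setminus(K\setminus T)\big)+J\big(L\setminus(K\cap T)\big).
\]
The left side is the cost of $x^*$ plus that of $x'$. The dispatch $y^T$ vanishes on $K\setminus T$, and $y^{L\setminus T}$ vanishes on $K\cap T$. So the right side is at most the sum of their costs. Each bidder contributes $b_k(x_k^*)+b_k(x_k')$ to both sums, and cancelling these terms gives~\eqref{eq:swap}.

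In case (ii), by symmetry between $T$ and $L\setminus T$ we may assume that $T$ contains the bidder whose bid changes. Then $y^T$ is feasible for the old bids and $y^{L\setminus T}$ for the new ones. Add the two optimality inequalities, for $x^*$ against $y^T$ and for $x'$ against $y^{L\setminus T}$. The bids again cancel, which gives~\eqref{eq:swap}.

Now put $\bar z=(z^*+z')/2$. Apply Lemma~\ref{lem:signs} to $v_k=(x_k^*-x_k')/2$, and let $T=\{k\mid\sigma_k=1\}$. Then $z^T=\bar z+\delta$ and $z^{L\setminus T}=\bar z-\delta$ with $\norm{\delta}^2\le t\Delta^2/4$. A convex function with $\kappa$-Lipschitz gradient satisfies~\cite[Theorem~2.1.5]{nesterov}
\begin{equation}\label{eq:nesterov}
\frac1{2\kappa}\norm{\nabla D(w)-\nabla D(z)}^2\le D(w)-D(z)-\nabla D(z)^\top(w-z)\le\frac\kappa2\norm{w-z}^2
\end{equation}
for all $w,z$. Take $z=\bar z$. Use the lower bound at $w=z^*$ and $w=z'$, together with $\norm a^2+\norm b^2\ge\norm{a-b}^2/2$. Then use~\eqref{eq:swap}, and the upper bound at $w=\bar z\pm\delta$. We obtain
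\[
\frac{\norm{\lambda-\lambda'}^2}{4\kappa}\le D(z^*)+D(z')-2D(\bar z)\le\kappa\norm\delta^2\le\frac{\kappa t\Delta^2}4 ,
\]
which is the assertion. \QEDA

\section{Proofs of Theorem~\ref{thm:smooth} and Corollary~\ref{cor:fee}}\label{app:smooth}

Setting $x_l^*$ to zero and keeping the rest of the dispatch gives, by~\eqref{eq:nesterov},
\[
p_l\le p_l^{\VCG}\le D(z^*-x_l^*)-D(z^*)\le\lambda^\top x_l^*+\tfrac\kappa2\norm{x_l^*}^2 .
\]
For the lower bound, choose a binding set $K$ that contains $l$. Then
\[
\bar u_l=F(K)-\bar u(K\setminus\{l\})\ge F(K)-F(K\setminus\{l\})=J(L\setminus K)-J\big((L\setminus K)\cup\{l\}\big).
\]
Take an optimal dispatch of $L\setminus K$, with marginal price $\lambda'$, and add bidder $l$ at any quantity $\xi\in\X_l$. By~\eqref{eq:nesterov} and Lemma~\ref{lem:stable}(i),
\begin{equation}\label{eq:anyxi}
\bar u_l\ge\lambda'^\top\xi-b_l(\xi)-\tfrac\kappa2\norm\xi^2\ge\lambda^\top\xi-b_l(\xi)-\varphi(\xi).
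\end{equation}
The choice $\xi=x_l^*$ completes~\eqref{eq:sandwich}. The bound on $\gamma_l=p_l^{\VCG}-p_l$ follows from $\norm{x_l^*}\le\Delta$.

For the corollary, note that the core is compact and contains $0$, so it has a bidder-optimal point $\bar u$. By~\eqref{eq:sandwich}, the revealed utilities of the stated rule lie between $0$ and $\bar u$. Hence they satisfy~\eqref{eq:core}. The payments of the rule also satisfy~\eqref{eq:sandwich}, which bounds the gains. \QEDA

\section{Proof of Theorem~\ref{thm:lower1}}\label{app:lower1}

By scaling quantities and money, we may take $\kappa=\Delta=1$. Let $r=(4t)^{1/4}$, $k=\lceil r\rceil$ and $w=\mathbf 1/\sqrt t$. A set $K$ of $k$ bidders each offer the block $w$ at zero cost. For each type $i$, one more bidder offers one indivisible unit of that type at cost $1/2+1/\sqrt t$. Let
\[
D(z)=\tfrac12\norm{z-kw}^2-\mathbf1^\top(z-kw).
\]
If $j$ members of $K$ are not dispatched, each type is short by $s=j/\sqrt t$. The cost attributable to that type is $s^2/2+s$ if its unit bid is rejected, and $s^2/2+1/\sqrt t$ if it is accepted. The least total cost is therefore $j^2/2+\sqrt t\min\{j,1\}$, which increases in $j$.

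It follows that $\bar u_l^{\VCG}=\sqrt t+1/2$ for $l\in K$, and $F(K)=\sqrt t+k^2/2$. At any core point, the average gain over $K$ is at least $\sqrt t+1/2-\sqrt t/k-k/2$. Since $\sqrt t/k\le r/2$ and $k\le r+1$, this is at least $\sqrt t-r$. \QEDA

\section{Proof of Theorem~\ref{thm:fringe}}\label{app:fringe}

We first find small sets of fringe bidders that can absorb an imbalance cheaply. We then show that any coalition can be split so that, whichever part is removed, enough of these sets remain. Throughout, $m$ is large.

\subsection{Buffers}

The first half of the next proof is Lueker's volume growth argument~\cite{lueker98}. Related multidimensional statements appear in~\cite{dyer,borst}.

\begin{lemma}\label{lem:subset}
Let $v_1,v_2,\dots\in\R^t$ be independent, each with density at least $(4a)^{-t}$ on $[-a,a]^t$. There is $C_1=C_1(t,a)$ such that, for $N=2\lceil C_1\log m\rceil$, the following holds with probability at least $1-m^{-t-2}$. Every $\delta$ with $\norm\delta\le\log m$ is within $2/m$, in each coordinate, of a subset sum of $v_1,\dots,v_N$.
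\end{lemma}

\noindent\emph{Proof.} Let $U=[-a/2,a/2]^t$ and $A_0=[-1/m,1/m]^t$, and set $A_j=A_{j-1}\cup((A_{j-1}+v_j)\cap U)$. Each point of $A_j$ is a point of $A_0$ plus a subset sum of $v_1,\dots,v_j$. Put $f_j=\vol(A_j)/a^t$ and $Y_j=1/f_j-1$.

Condition on $v_1,\dots,v_{j-1}$ and write $f=f_{j-1}$. A point $y\in U\setminus A_{j-1}$ enters $A_j$ with probability at least $4^{-t}f$, because $y-A_{j-1}\subseteq[-a,a]^t$. So the increment $f_j-f$ has mean at least $4^{-t}f(1-f)$. It lies in $[0,f]$, which gives $Y_j\le Y_{j-1}-(f_j-f)/(2f^2)$. Therefore
\[
\E Y_j\le(1-4^{-t}/2)\,\E Y_{j-1},\qquad Y_0\le(am)^t .
\]
Since $1-f_j\le Y_j$, Markov's inequality gives $1-f_{N/2}<(am)^{-t}$ except with probability $m^{-t-2}/2$, if $C_1$ is large. Then $A_{N/2}$ meets every subcube of $U$ of side $1/m$. Thus the first $N/2$ vectors approximate every $\delta\in U$ as required.

For a sign pattern $\sigma\in\{\pm1\}^t$, the box $\{v\mid a/4\le\sigma_iv_i\le a/2,\ \forall i\}$ has probability at least $16^{-t}$. By the Chernoff bound, for large $C_1$ each box contains at least $\lceil4\log m/a\rceil$ of the last $N/2$ vectors, except with probability $m^{-t-2}/2$. Starting from $\delta$, repeatedly subtract an unused vector from the box that matches the signs of the current residual. A coordinate of absolute value $r$ is replaced by one of absolute value at most $\max\{r-a/4,a/2\}$. After $\lceil4\log m/a\rceil$ steps the residual lies in $U$, and the first half applies. \QEDA

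\medskip
Let $\Lambda$ be the diameter of $P$. A set $G$ of bidders is an \emph{$\epsilon_0$-buffer at $\lambda$} if each member has a unique best response $x_k$ at $\lambda$, and if for every $\norm\delta\le\log m$ there are $y_k\in\X_k$ with
\begin{equation}\label{eq:buffer}
\sum_{k\in G}\big[\pi_k(\lambda)-\lambda^\top y_k+b_k(y_k)\big]+\Lambda\norm{y(G)-x(G)-\delta}\le\epsilon_0 .
\end{equation}

\begin{lemma}\label{lem:buffer}
There is a constant $C_2$ such that, for every fixed integer $M$, there is $\epsilon_0=O(\log^2m/m)$ for which the following holds with probability at least $1-1/m$. At every $\lambda\in P$, the fringe contains $2M$ disjoint $\epsilon_0$-buffers with at most $C_2\log m$ members each.
\end{lemma}

\noindent\emph{Proof.} It suffices to treat one group, in its own coordinates and with failure probability $O(m^{-2})$. Indeed, a union of one buffer from each group is a buffer in $\R^t$, and the sizes and errors add. We write $t$ for the dimension of the group and $2a$ for the side of $Q$.

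Cover the prices of this group by $O(m^t)$ balls of radius $1/(m\Delta)$ whose centers come from $P$, and fix a center $\lambda'$. Let $\mu=C_3\log m/m$. Consider the two regions of pairs $(q,\beta)$ with $q\in Q$ on which $\lambda'^\top q-\beta$ lies in $[\mu,2\mu]$ and in $[-2\mu,-\mu]$, respectively. By Assumption~\ref{as:fringe}, the law of each pair is a mixture that gives weight $\alpha\mu\vol(Q)$ to the uniform law on each region. Call a bid \emph{in} or \emph{out} if it is drawn from the first or the second component. Conditionally on these labels, the quantities of the labeled bids are independent and uniform on $Q$.

If $C_3$ is large in terms of $M$, there are at least $2MN$ bids with each label, except with probability $m^{-t-2}$. Here $N$ is given by Lemma~\ref{lem:subset}. In order of index, form $2M$ disjoint lists of $N$ pairs, each pair having one bid with each label. The differences $q_{\rm out}-q_{\rm in}$ are independent and have density at least $(4a)^{-t}$ on $[-a,a]^t$. Hence every list satisfies the conclusion of Lemma~\ref{lem:subset}, except with probability $2Mm^{-t-2}$.

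At any $\lambda$ in the ball, $\lambda^\top q-\beta$ differs from its value at $\lambda'$ by at most $1/m<\mu$. The unique best response is thus $q$ for an in bid and $0$ for an out bid. Switching between $0$ and $q$ loses at most $3\mu$. Switching both bids of a pair changes supply by $q_{\rm out}-q_{\rm in}$. Each list is therefore a buffer with $\epsilon_0=6N\mu+2\Lambda\sqrt t/m$. Its size $2N$ does not depend on $M$. A union bound over the balls finishes the proof. \QEDA

\medskip
Put $s=C_2\log m$, and fix a constant $M$ such that
\begin{equation}\label{eq:M}
M\log m\ge(t+2+s\sqrt t)\Delta .
\end{equation}
Let $\epsilon=C\log^2m/m\ge M\epsilon_0$. Let $\EE$ be the event that lists with the margins and subset sums described above exist for every group and every ball. It depends only on the fringe. The rest of the proof is deterministic on $\EE$.

\subsection{Splitting a coalition}

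\begin{lemma}\label{lem:split}
On $\EE$, the following statements hold.
\begin{enumerate}
\item[(i)] If $S$ is obtained from $L$ by deleting at most one bid and adding at most one bid, then $\Gamma(S,\lambda^*)\le\epsilon$.
\item[(ii)] For every $K\subseteq L$, there are a price $\lambda^\circ$ and a partition $K=K^+\cup K^-$ such that $\Gamma(L\setminus K^+,\lambda^\circ)\le\epsilon$ and $\Gamma(L\setminus K^-,\lambda^\circ)\le\epsilon$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} We begin with two observations. First, let $\lambda\in P$, let $z$ be a best response of the operator, and let $x_k$, $k\in S$, be best responses of the bidders. Suppose that $S$ contains $M$ disjoint $\epsilon_0$-buffers at $\lambda$. Then
\begin{equation}\label{eq:absorb}
\norm{z-x(S)}\le M\log m\quad\Longrightarrow\quad\Gamma(S,\lambda)\le\epsilon .
\end{equation}
To see this, note that $w\mapsto D(w)+\lambda^\top w$ has subgradients in $\lambda-P$, so it is $\Lambda$-Lipschitz. The operator's lost profit at $w$ is thus at most $\Lambda\norm{w-z}$. Apply~\eqref{eq:buffer} in each buffer with $\delta=(z-x(S))/M$, and leave the other bidders at $x_k$. By the triangle inequality, the total lost profit is at most $M\epsilon_0$.

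Second, take weights $\omega_k\in\{1/2,1\}$. The function $\pi_0$ is proper, closed and convex with domain in $P$, and each $\pi_k$ is finite and convex. So $\pi_0+\sum_k\omega_k\pi_k$ has a minimizer, and every minimizer $\lambda$ lies in $P$. The set $\partial\pi_k(\lambda)$ is the convex hull of the best responses of $k$, and $-\partial\pi_0(\lambda)$ is the set of best responses of the operator. By the optimality condition, some best response $z$ of the operator equals $\sum_k\omega_k\bar x_k$ with $\bar x_k\in\partial\pi_k(\lambda)$. By the Shapley--Folkman lemma~\cite{starr}, all but at most $t$ of the $\bar x_k$ can be taken to be best responses. Replacing the others by best responses gives $x_k$, $k\in L$, with
\begin{equation}\label{eq:SF}
\Big\lVert z-\sum_{k\in L}\omega_kx_k\Big\rVert\le t\Delta .
\end{equation}

For (i), take all weights equal to one and $\lambda=\lambda^*$, and give any added bid a best response. Then $\norm{z-x(S)}\le(t+2)\Delta$, and $S$ contains at least $2M-1\ge M$ buffers. Now apply~\eqref{eq:M} and~\eqref{eq:absorb}.

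For (ii), take weight $1/2$ on $K$ and weight one elsewhere. Let $\lambda^\circ$, $z$ and $x_k$ be as in~\eqref{eq:SF}, and name the buffers at $\lambda^\circ$ as $G_1,G_1',\dots,G_M,G_M'$. Apply Lemma~\ref{lem:signs} to the $M$ vectors $x(K\cap G_i)-x(K\cap G_i')$ together with the vectors $x_k$ of the remaining members of $K$. All have norm at most $2s\Delta$. We obtain signs $\sigma_k$, $k\in K$, with
\[
\Big\lVert\sum_{k\in K}\sigma_kx_k\Big\rVert\le2s\Delta\sqrt t ,
\]
which take one value on $K\cap G_i$ and the opposite value on $K\cap G_i'$. Let $K^\pm=\{k\in K\mid\sigma_k=\pm1\}$. For every $i$, each of the sets $L\setminus K^\pm$ contains all of $G_i$ or all of $G_i'$. Moreover,
\[
x(L\setminus K^\pm)=\sum_{k\in L}\omega_kx_k\mp\frac12\sum_{k\in K}\sigma_kx_k
\]
is within $(t+s\sqrt t)\Delta$ of $z$. Again~\eqref{eq:M} and~\eqref{eq:absorb} apply. \QEDA

\subsection{Bounds on the payments}

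Lemma~\ref{lem:split}(i) gives $\Gamma(L,\lambda^*)\le\epsilon$. With~\eqref{eq:gap}, it also gives
\[
\bar u_l^{\VCG}=\pi_l(\lambda^*)+\Gamma(L\setminus\{l\},\lambda^*)-\Gamma(L,\lambda^*)\le\pi_l(\lambda^*)+\epsilon .
\]
For the lower bound, choose $K\not\ni l$ such that $K\cup\{l\}$ is binding. Let $R=L\setminus(K\cup\{l\})$, and split $K$ by Lemma~\ref{lem:split}(ii). The core constraints for $K^+$ and $K^-$ give
\begin{equation}\label{eq:three}
\bar u_l\ge F(K\cup\{l\})-F(K^+)-F(K^-)=J(R)+J(L)-J(L\setminus K^+)-J(L\setminus K^-).
\end{equation}
Let $L'$ be $L$ with a second copy of the bid of $l$. Each bid occurs as often in $R$ and $L'$ together as it does in $L\setminus K^+$ and $L\setminus K^-$ together. So the profit terms in~\eqref{eq:gap} at $\lambda^\circ$ cancel, and $\Gamma\ge0$ yields
\[
J(L\setminus K^+)+J(L\setminus K^-)-J(R)-J(L')\le2\epsilon .
\]
Inserting this in~\eqref{eq:three}, and applying Lemma~\ref{lem:split}(i) to $L'$, we find
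\[
\bar u_l\ge J(L)-J(L')-2\epsilon=\pi_l(\lambda^*)+\Gamma(L,\lambda^*)-\Gamma(L',\lambda^*)-2\epsilon\ge\pi_l(\lambda^*)-3\epsilon .
\]
Finally, $p_l-\lambda^{*\top}x_l^*$ equals $\bar u_l-\pi_l(\lambda^*)$ plus the lost profit of bidder $l$ at $x_l^*$. That lost profit lies between $0$ and $\Gamma(L,\lambda^*)\le\epsilon$. This proves~\eqref{eq:chp}. \QEDA

\section{Proof of Theorem~\ref{thm:lower2}}\label{app:lower2}

Removing one zero-cost block leaves a duality gap of typical size. We pair almost all of these blocks so that removing a pair nearly closes the gap. The core constraints of the pairs then force the gains. Implied constants may depend on $H\ge2$.

\emph{Step 1: the fringe.} Call the first $m$ blocks the fringe. Put $d(r)=\max\{r,2r\}$, and define
\[
\Psi(y)=\min_S\{\beta(S)+d(y-q(S))\},\qquad
\widetilde\Psi(y)=\max_{\lambda\in[1,2]}\Big\{\lambda y-\sum_k\max\{\lambda q_k-\beta_k,0\}\Big\},
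\]
where $S$ and $k$ range over the fringe. The function $g=\Psi-\widetilde\Psi\ge0$ is the duality gap of the fringe facing demand $y$. Both $\Psi$ and $\widetilde\Psi$ have slopes in $[1,2]$, so $g$ is $1$-Lipschitz.

Let $w_1,\dots,w_m$ be the sizes of the zero-cost blocks, and let $\zeta=z_0-\sum_lw_l$. Since $\Psi$ is increasing, every available zero-cost block is dispatched. Thus, for each set $K$ of these blocks,
\begin{equation}\label{eq:FK}
F(K)=\Psi(\zeta+w(K))-\Psi(\zeta).
\end{equation}

Let $I=[0.65m,0.75m]$, and let $\lambda_k=\beta_k/q_k$ be the unit prices, which are almost surely distinct. With probability $1-o(1)$, the fringe has the following properties.
\begin{enumerate}
\item[(a)] We have $g\le\epsilon:=C_0\log^2m/m$ everywhere, where $C_0\ge1$ does not depend on $H$. This is Theorem~\ref{thm:fringe} for the fringe alone, with $\Delta=2$.
\item[(b)] The blocks with $\lambda_k\le5/4$ have total size below $0.65m$, and those with $\lambda_k\le7/4$ have total size above $0.75m$. This is the law of large numbers, since the expected total size up to a price $\lambda\le2$ is $7\lambda m/15$.
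\item[(c)] Consecutive unit prices in $[1,2]$ differ by $O(\log m/m)$. Indeed, the $\lambda_k$ are independent with density $3/10$ there.
\end{enumerate}
Call this event $\EE_0$. On it, $\widetilde\Psi$ agrees on $I$ with the merit order cost of divisible blocks. Its pieces have lengths $q_j\in[1,2]$ and slopes $\lambda_j\in[5/4,7/4]$, and $g=0$ at its breakpoints.

\emph{Step 2: the gap is usually large.} Let $\tau=\log^2m/(40m)$. On $\EE_0$, take $y\in I$ with $g(y)\le\tau$. Let $j$ be a marginal block at $y$, let $S$ attain $\Psi(y)$, and put $r=y-q(S)$. With $e_{jk}=\lambda_jq_k-\beta_k$ and $S_j=\{k\mid e_{jk}>0\}$,
\[
g(y)=\sum_{k\in S\triangle S_j}|e_{jk}|+d(r)-\lambda_jr\ \ge\sum_{k\in S\triangle S_j}|e_{jk}|+\frac{|r|}4 .
\]
Let $N_j$ be the number of sets $A$ with $\sum_{k\in A}|e_{jk}|\le\tau$. The last display shows that, on $\EE_0$, the set $Z=\{y\in I\mid g(y)\le\tau\}$ has measure at most $8\tau\sum_jN_j$.

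Given block $j$, the variables $e_{jk}$, $k\ne j$, are independent with density at most $1/5$. Hence, for $\theta=4m/\log m$,
\[
\E N_j\le e^{\theta\tau}\,\E\prod_k\big(1+e^{-\theta|e_{jk}|}\big)\le2\exp\Big(\theta\tau+\frac{2m}{5\theta}\Big)=2m^{1/5}.
\]
So $\E[\vol(Z)\mathbf 1_{\EE_0}]=O(m^{1/5}\log^2m)$.

The variable $\zeta$ is independent of the fringe and has mean $0.7m$ and variance $mH^2/12$. As a shifted sum of independent uniform variables, it has a unimodal density bounded by $O(m^{-1/2})$. It follows that $g(\zeta)>\tau$ with probability $1-o(1)$.

The variable $\zeta+w_l$ also has a unimodal density bounded by $O(m^{-1/2})$, and it is independent of $w_l$. Shifting such a density by at most $H$ changes it by $O(m^{-1/2})$ in total variation. So the laws of $\zeta+w_l$ and $\zeta$ are within $o(1)$ of each other. Writing $\hat g=\min\{g,\epsilon\}$, we conclude that
\begin{equation}\label{eq:means}
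\E\hat g(\zeta)\ge(1-o(1))\tau,\qquad\E\hat g(\zeta+w_l)=\E\hat g(\zeta)+o(\epsilon).
\end{equation}

\emph{Step 3: pairing.} Let $\EE_1$ be the event that $\EE_0$ holds and $[\zeta,\zeta+2H]\subseteq I$. It has probability $1-o(1)$. On $\EE_1$, choose $\bar w\in[H,H+2]$ such that $\zeta+\bar w$ is a breakpoint, so that $g(\zeta+\bar w)=0$.

Divide $[0,H]$ into $B=\lceil m/\log m\rceil$ consecutive bins of width $h=H/B$, and let $n_i$ count the sizes $w_l$ in bin $i$. With $j=\lceil\bar w/h\rceil$, match bin $i$ to bin $j+1-i$ whenever the latter exists and is different. Since $B\le j\le B+2/h+1$, at most $2/h+2$ bins are unmatched. Pair as many blocks as possible across matched bins. Every pair $\{l,k\}$ has $|w_l+w_k-\bar w|\le2h$, and thus $g(\zeta+w_l+w_k)\le2h=O(\log m/m)$.

Whatever the value of $\bar w$, the number of unpaired blocks is at most
\[
\nu=\Big(\frac2h+2\Big)\frac mB+\sum_i\Big|n_i-\frac mB\Big| .
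\]
Each $n_i$ has mean $m/B$ and variance at most $m/B$. Hence $\E\nu\le2m/H+2m/B+\sqrt{mB}=2m/H+o(m)$.

\emph{Step 4: the gains.} On $\EE_1$, the interval $[\zeta,\zeta+2H]$ meets at most $2H+2$ pieces of $\widetilde\Psi$. By (c), the slope varies there by $O(\log m/m)$. For any core point and any pair $\{l,k\}$, \eqref{eq:core} and~\eqref{eq:FK} therefore give
\begin{align*}
\gamma_l+\gamma_k&\ge\Psi(\zeta+w_l)+\Psi(\zeta+w_k)-\Psi(\zeta)-\Psi(\zeta+w_l+w_k)\\
&\ge g(\zeta+w_l)+g(\zeta+w_k)-g(\zeta)-O(\log m/m).
\end{align*}
There are at most $m/2$ pairs, all gains are nonnegative, and $g=\hat g$ on $\EE_1$. Summing over the pairs, we get on $\EE_1$
\[
\sum_{l\in L}\gamma_l\ge\sum_{l=1}^m\hat g(\zeta+w_l)-\frac m2\,\hat g(\zeta)-\nu\epsilon-O(\log m).
\]
The first two terms are $O(m\epsilon)$ everywhere, so restricting them to $\EE_1$ changes their expectations by $o(\log^2m)$. By~\eqref{eq:means},
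\[
\E\sum_{l\in L}\gamma_l\ge\frac{m\tau}2-\frac{2m\epsilon}H-o(\log^2m)=\Big(\frac1{80}-\frac{2C_0}H-o(1)\Big)\log^2m .
\]
The choice $H=1000\,C_0$ proves the theorem. \QEDA

\section{Proof of Theorem~\ref{thm:eq}}\label{app:eq}

Fix a realization of $(\CC,\BB)$. Let $\lambda$ be the marginal price of $\BB$ in case (i), and a convex hull price of $\BB$ in case (ii). Let $\pi_l^c$ be the profit function of the true cost, and let
\[
\ell_l=\pi_l^c(\lambda)-\big[\lambda^\top x_l^*-c_l(x_l^*)\big]
\]
be the true lost profit. Let $\ell_0$ be the operator's lost profit at $z^*$. Since $\Gamma\ge0$ for the true costs, the efficiency loss is at most $\ell_0+\sum_l\ell_l$. This is weak duality, in the form emphasized in~\cite{milgromwatt}.

(i) Here $\ell_0=0$. By~\eqref{eq:sandwich}, $u_l(\BB)\le\pi_l^c(\lambda)-\ell_l+\kappa\Delta^2/2$. Let $\lambda'$ be the marginal price of $(c_l,\BB_{-l})$. Apply~\eqref{eq:anyxi} to that profile, and then use Lemma~\ref{lem:stable}(ii) and the fact that $\pi_l^c$ is $\Delta$-Lipschitz. This gives
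\[
u_l(c_l,\BB_{-l})\ge\pi_l^c(\lambda')-(\sqrt t+\tfrac12)\kappa\Delta^2\ge\pi_l^c(\lambda)-(2\sqrt t+\tfrac12)\kappa\Delta^2 .
\]
Hence $\ell_l\le u_l(c_l,\BB_{-l})-u_l(\BB)+(2\sqrt t+1)\kappa\Delta^2$. Sum over $l$ and take expectations.

(ii) The fringe is truthful, so its lost profits and $\ell_0$ add up to at most $\Gamma(L,\lambda)\le\epsilon$. Let $l$ be a further bidder. By~\eqref{eq:chp}, $u_l(\BB)\le\pi_l^c(\lambda)-\ell_l+2\epsilon$.

Let $S$ be the market in which $b_l$ is replaced by $c_l$. By~\eqref{eq:gap} and Lemma~\ref{lem:split}(i), the VCG utility of $l$ in that market is
\[
\pi_l^c(\lambda)+\Gamma(L\setminus\{l\},\lambda)-\Gamma(S,\lambda)\ge\pi_l^c(\lambda)-\epsilon .
\]
Theorem~\ref{thm:fringe}, applied to $S$, gives $u_l(c_l,\BB_{-l})\ge\pi_l^c(\lambda)-5\epsilon$. Hence $\ell_l\le u_l(c_l,\BB_{-l})-u_l(\BB)+7\epsilon$. Sum over the $n$ further bidders and take expectations. \QEDA

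\begin{thebibliography}{99}\small
\bibitem{oneill} R.~P. O'Neill, P.~M. Sotkiewicz, B.~F. Hobbs, M.~H. Rothkopf, and W.~R. Stewart, ``Efficient market-clearing prices in markets with nonconvexities,'' \emph{European J. Oper. Res.}, 2005.
\bibitem{gribik} P.~R. Gribik, W.~W. Hogan, and S.~L. Pope, ``Market-clearing electricity prices and energy uplift,'' working paper, 2007.
\bibitem{lovely} L.~M. Ausubel and P.~Milgrom, ``The lovely but lonely Vickrey auction,'' in \emph{Combinatorial Auctions}, MIT Press, 2006.
\bibitem{kk} O.~Karaca and M.~Kamgarpour, ``Core-selecting mechanisms in electricity markets,'' \emph{IEEE Trans. Smart Grid}, 2020, arXiv:1811.09646.
\bibitem{daymilgrom} R.~Day and P.~Milgrom, ``Core-selecting package auctions,'' \emph{Int. J. Game Theory}, 2008.
\bibitem{dayraghavan} R.~Day and S.~Raghavan, ``Fair payments for efficient allocations in public sector combinatorial auctions,'' \emph{Management Science}, 2007.
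\bibitem{kswk} O.~Karaca, P.~G. Sessa, N.~Walton, and M.~Kamgarpour, ``Designing coalition-proof reverse auctions over continuous goods,'' \emph{IEEE Trans. Automatic Control}, 2019.
\bibitem{goeree} J.~K. Goeree and Y.~Lien, ``On the impossibility of core-selecting auctions,'' \emph{Theoretical Economics}, 2016.
\bibitem{rostek} M.~Rostek and N.~Yoder, ``Core selection in auctions and exchanges,'' working paper, 2015.
\bibitem{weak} O.~Karaca and M.~Kamgarpour, ``Exploiting weak supermodularity for coalition-proof mechanisms,'' in \emph{Proc. IEEE CDC}, 2018, arXiv:1803.11030.
\bibitem{abhishek} V.~Abhishek and B.~Hajek, ``On the incentive to deviate in core selecting combinatorial auctions,'' arXiv:1209.2131, 2012.
\bibitem{debreu} G.~Debreu and H.~Scarf, ``A limit theorem on the core of an economy,'' \emph{Int. Economic Review}, 1963.
\bibitem{anderson} R.~M. Anderson, ``An elementary core equivalence theorem,'' \emph{Econometrica}, 1978.
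\bibitem{hassidim} A.~Hassidim and A.~Romm, ``An approximate `law of one price' in random assignment games,'' arXiv:1404.6103, 2014.
\bibitem{kanoria} Y.~Kanoria, D.~Saban, and J.~Sethuraman, ``The size of the core in assignment markets,'' arXiv:1407.2576, 2014.
\bibitem{roberts} D.~J. Roberts and A.~Postlewaite, ``The incentives for price-taking behavior in large exchange economies,'' \emph{Econometrica}, 1976.
\bibitem{coletao} R.~Cole and Y.~Tao, ``Large market games with near optimal efficiency,'' arXiv:1508.07370, 2015.
\bibitem{azevedo} E.~M. Azevedo and E.~Budish, ``Strategy-proofness in the large,'' \emph{Review of Economic Studies}, 2019.
\bibitem{nguyen} T.~Nguyen, ``What makes a market large?'' arXiv:2612.06241, 2026.
\bibitem{milgromwatt} P.~Milgrom and M.~Watt, ``A Walrasian mechanism with markups for nonconvex markets,'' \emph{Review of Economic Studies}, 2025.
\bibitem{barany} I.~B\'ar\'any and V.~S. Grinberg, ``On some combinatorial questions in finite-dimensional spaces,'' \emph{Linear Algebra Appl.}, 1981.
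\bibitem{starr} R.~M. Starr, ``Quasi-equilibria in markets with non-convex preferences,'' \emph{Econometrica}, 1969.
\bibitem{lueker82} G.~S. Lueker, ``On the average difference between the solutions to linear and integer knapsack problems,'' in \emph{Applied Probability--Computer Science: The Interface}, 1982.
\bibitem{goldberg} A.~V. Goldberg and A.~Marchetti-Spaccamela, ``On finding the exact solution of a zero-one knapsack problem,'' in \emph{Proc. STOC}, 1984.
\bibitem{dyer} M.~E. Dyer and A.~M. Frieze, ``Probabilistic analysis of the multidimensional knapsack problem,'' \emph{Math. Oper. Res.}, 1989.
\bibitem{borst} S.~Borst, D.~Dadush, and D.~Mikulincer, ``Integrality gaps for random integer programs via discrepancy,'' arXiv:2203.11863, 2023.
\bibitem{huebner} T.~H\"ubner, ``Why is the European electricity auction often in equilibrium? Duality gaps in partially nonconvex optimization,'' arXiv:2503.02464, 2026.
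\bibitem{daycramton} R.~Day and P.~Cramton, ``Quadratic core-selecting payment rules for combinatorial auctions,'' \emph{Operations Research}, 2012.
\bibitem{nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.
\bibitem{lueker98} G.~S. Lueker, ``Exponentially small bounds on the expected optimum of the partition and subset sum problems,'' \emph{Random Structures \& Algorithms}, 1998.
\end{thebibliography}
\end{document}
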